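# Minimax Model Backups: Efficient Reinforcement Learning with Linear $Q^*$ and $V^*$

Claude

*Autonomous unpublished manuscript*

## Abstract

We present an online reinforcement learning algorithm for environments in which only the optimal value functions $Q^*$ and $V^*$ are linear in $d$ known features. Such environments can be learned from few episodes, but doing so is NP-hard in general. We show that the hardness disappears once the state space can be either listed or covered. Given a list of the states, our algorithm has regret $\tilde O(d\sqrt T)$ over $T$ episodes, independent of the length of the list, and runs in time polynomial in that length. On an unknown state space of any size, with horizon $H$ and pushforward coverability $C$, it has regret $\tilde O(dH\sqrt{CT})$ and runs in polynomial time. It needs no Bellman completeness, action gap, resets or optimization oracle. The algorithm resembles minimax model learning: each backup selects a transition model by a convex minimax problem, and the solution supplies the weight given to the next observation.

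## 1 Introduction

We consider online reinforcement learning (RL) in an episodic Markov decision process (MDP) whose optimal value functions are linear in known features: $Q^*(s,a)=\phi(s,a)^\top\theta^*$ and $V^*(s)=\psi(s)^\top v^*$. Nothing else ties the rewards or transitions to the features. Du et al. (2021) introduced this *linear $Q^*/V^*$* model and showed that polynomially many episodes suffice. Their method is global optimism. Among the parameters that agree with the data, it solves

$$\max_{\theta,v}\ \psi(s_1)^\top v\quad\text{subject to}\quad \psi(s)^\top v=\max_a\phi(s,a)^\top\theta\ \text{ for all } s. \tag{1}$$

The drawback is computation. Kane et al. (2022) proved that no polynomial-time learner exists unless NP = RP, and they called for minimal further conditions under which one does.

Two difficulties are present here. First, the hard MDPs have exponentially many states, so even dynamic programming is too expensive. Second, the constraint in (1) is nonconvex, and it makes (1) NP-hard even when the states are few. A learner facing, say, $d^{100}$ states has therefore had two options. Tabular methods run in polynomial time, but their regret grows with the number of states. Methods that exploit the features have small regret, but no polynomial-time implementation is known. This leads to our question: *"When the states can be listed, or covered by samples, can linear $Q^*$ and $V^*$ be learned with little data and little computation at once?"*

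We answer yes, with one algorithm that: (1) has regret $\tilde O(d\sqrt T)$ in time polynomial in the number of states, under no further assumption; (2) runs in polynomial time on arbitrarily large state spaces, with $\sqrt T$ regret under pushforward coverability, a condition that holds in all low-rank and block MDPs; and (3) tolerates misspecified features without amplifying the error exponentially. To our knowledge, neither (1) nor (2) was previously known with any polynomial sample bound independent of the number of states.

The design is loosely inspired by Minimax Model Learning (MML) by Voloshin, Jiang and Yue (2021), a method for batch data. MML judges a model by a weighted error on value functions, with the weights and the values both chosen adversarially. One of its guarantees pairs the *true* value function with weights generated by the *model*, which the learner can compute and add to its weight class. Our way of avoiding (1) can be read as a similar pairing.

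## 2 Preliminaries

The state space $\mathcal S$ is countable and is partitioned into layers $\mathcal S_1,\dots,\mathcal S_H$, followed by a terminal layer $\mathcal S_{H+1}=\{\bot\}$. There are $A$ actions. Taking action $a$ in $s\in\mathcal S_h$ yields $(r,s')\sim P^*(\cdot\mid s,a)$ with $r\ge0$ and $s'\in\mathcal S_{h+1}$. The total reward from any state, under any policy, is at most $1$ almost surely.

In episode $t$ the learner runs a policy $\pi_t$ from an initial state $s_1^t$, which may depend arbitrarily on the past. Its regret is

$$\mathrm{Reg}=\sum_{t=1}^T\big(V^*(s_1^t)-V^{\pi_t}(s_1^t)\big).$$

We index all $N=HT$ steps by $n$, write $(s_n,a_n,r_n,s_n')$ for step $n$, and write $E_n$ for expectation given everything that precedes the draw of $(r_n,s'_n)$.

**Assumption 1** (Linear $Q^*/V^*$). The learner can evaluate features $\phi(s,a),\psi(s)\in\mathbb R^d$ of norm at most $1$, with $\psi(\bot)=0$. There are $\theta^*,v^*$ such that $Q^*=\phi^\top\theta^*$ and $V^*=\psi^\top v^*$. The vector $\omega^*=(\theta^*,1,v^*)$ has norm at most a known $R$.

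Layer-dependent parameters are covered by stacking them, which replaces $d$ by $dH$. Let $D=2d+1$. We write a general parameter as $\omega=(\theta,\kappa,v)\in\mathbb R^D$ and define

$$z(s,a,r,s')=\big(\phi(s,a),\,-r,\,-\psi(s')\big).$$

The Bellman equation then reads $E_{P^*}[z]^\top\omega^*=0$ at every $(s,a)$.

Let $\operatorname{clip}(x)=\min\{1,\max\{0,x\}\}$. Matrix norms are spectral unless marked $F$. The notation $\tilde O$ hides logarithmic factors, including $\log R$ and $\log(1/\delta)$ but never $\log|\mathcal S|$. Running time counts feature evaluations and real arithmetic operations, including square roots.

**Note.** All proofs are in the Appendix.

## 3 Minimax Model Backups (MMB) for Listed State Spaces

### 3.1 Natural Derivation

**Decision Problem.** We want upper bounds on $Q^*$ that are cheap to compute and whose Bellman errors along the learner's own trajectories have a small sum. Acting greedily then gives small regret. Regression is unsuitable, because without completeness each layer can multiply the error of the next.

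**Model-Based Backup.** Fix $(s,a)$, and let the model $P$ be any distribution over outcomes $(\tilde r,\tilde s)$. By Assumption 1,

$$E_{P^*}[r+V^*(s')]-E_P[\tilde r+V^*(\tilde s)]=E_P[z(s,a,\tilde r,\tilde s)]^\top\omega^*. \tag{2}$$

The left side is the error of $P$ on the true value function, the quantity that MML averages. The right side involves $P^*$ only through $\omega^*$. If $\omega^*$ lies in a known set $\mathcal E$ and $U\ge V^*$, then for *every* model $P$,

$$Q^*(s,a)\le E_P[\tilde r+U(\tilde s)]+\max_{\omega\in\mathcal E}E_P[z]^\top\omega .$$

Since $P$ is a distribution, errors in $U$ are averaged and cannot grow. We select the model that gives the best bound.

**Definition 3.1** (Minimax Model Backup). A *support* $\mathcal B$ is a finite set of labelled states $(\tilde s,U)$, with $U\in[0,1]$, that contains $(\bot,0)$. Given an ellipsoid $\mathcal E=\{Lw:\|w\|\le1\}$, let

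$$\bar Q(s,a)=\min_{P\in\Delta(\{0,1\}\times\mathcal B)}\ \max_{\omega\in\mathcal E}\ E_P\big[\tilde r+U+z(s,a,\tilde r,\tilde s)^\top\omega\big].$$

The objective is affine in each argument. By the minimax theorem, $\bar Q(s,a)=\max_{\omega\in\mathcal E}F(\omega)$, where

$$F(\omega)=\phi(s,a)^\top\theta+\min\{0,1-\kappa\}-c(v),\qquad c(v)=\max_{(\tilde s,U)\in\mathcal B}\big(\psi(\tilde s)^\top v-U\big). \tag{3}$$

This is a concave maximization. Put $\eta=1/N$, and fix a deterministic solver that returns $\hat\omega(s,a)\in\mathcal E$ with $F(\hat\omega)\ge\bar Q-\eta$. The learner uses

$$\hat Q(s,a)=\min\{1,F(\hat\omega(s,a))+\eta\},\qquad \hat V(s)=\max_a\hat Q(s,a),\qquad \hat V(\bot)=0 .$$

These values lie in $[0,1]$, because $\bar Q\ge F(0)=0$.

**Derivation of the Weights.** Let $\omega_n=\hat\omega(s_n,a_n)$, and let $z_n$ be the observed $z$. If $(s_n',\hat V(s'_n))$ belongs to the support, then (3) gives

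$$\hat Q(s_n,a_n)-r_n-\hat V(s_n')\le z_n^\top\omega_n+\eta .$$

It remains to shrink $\mathcal E$ so that $\sum_nz_n^\top\omega_n$ stays small and $\omega^*$ is never lost. Least squares does not achieve this, because $z_n^\top\omega^*$ has mean zero but not a small square.

We use a weighted test instead. Let $P_n$ be the model at step $n$, and let $g_\omega(r,s')=\kappa r+\psi(s')^\top v$. For weights $w_n$, the measured MML loss is $\sum_nw_n\big(E_{P_n}g_\omega-g_\omega(r_n,s_n')\big)$. The hypothesis $\omega$ predicts that this loss is $\sum_nw_n\big(E_{P_n}g_\omega-\phi(s_n,a_n)^\top\theta\big)$. The two differ by

$$M\omega,\qquad\text{where } M=\sum_nw_nz_n^\top .$$

We take the vector weights $w_n=L^{-1}\omega_n$. At an exact saddle point, $w_n$ is the normalized model residual $L^\top E_{P_n}[z]/\|L^\top E_{P_n}[z]\|$, provided that residual is nonzero. The model thus generates its own weights.

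With this choice, and while $L$ is fixed, $\sum_nz_n^\top\omega_n=\operatorname{tr}(ML)$. If this sum is large, then so is

$$\|ML\|=\max_{\|u\|\le1,\ \omega\in\mathcal E}u^\top M\omega ,$$

a joint maximum over weights and values. Its maximizer identifies a direction in which $\mathcal E$ can be halved. We define

$$\mathrm{Cut}(y):\qquad e\leftarrow L^\top y/\|L^\top y\|,\qquad L\leftarrow L\big(I-\tfrac12ee^\top\big).$$

For a failure probability $\delta\in(0,1)$, set

$$\ell=\log\tfrac8\delta,\quad K=D\log_2(9NR),\quad\rho=6\sqrt K,\quad \beta=18\sqrt{(2T+16\ell)\ell}+9(K+2\epsilon N), \tag{4}$$

where $\epsilon=0$ except in Section 3.4.

---

**Algorithm 1** MMB

Initialize $L=2R\,I_D$ and $M=0$. For each episode $t=1,\dots,T$:

1. Form supports $\mathcal B_H,\dots,\mathcal B_2$ by a *support rule*, and let $\mathcal B_{H+1}=\{(\bot,0)\}$. Backups in layer $h$ use $\mathcal B_{h+1}$ and the current $\mathcal E$. This fixes $\hat Q$, $\hat V$ and $\hat\omega$ for the episode.
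2. Run the policy $\pi_t$ that is greedy for $\hat Q$.
3. Examine the steps $n$ of the episode in order.
   - (a) If $\|L^\top z_n\|>\rho$, *reject* the step, call $\mathrm{Cut}(z_n)$, and go to the next episode.
   - (b) Otherwise *accept* the step and set $M\leftarrow M+(L^{-1}\omega_n)z_n^\top$.
   - (c) While some unit vector $u$ has $\|L^\top M^\top u\|>\beta$: set $y\leftarrow M^\top u$, set $M\leftarrow M-uy^\top$, and call $\mathrm{Cut}(y)$.
   - (d) If (c) made a cut, go to the next episode.

---

A support rule is *valid* if every pair in $\mathcal B_h$ other than $(\bot,0)$ is a state of $\mathcal S_h$ labelled with its value $\hat V$ from the current or an earlier episode. The rule **List** takes all of $\mathcal S_h$ and recomputes the labels in each episode, backwards from $h=H$.

The next lemma holds however the parameters $\omega_n\in\mathcal E$ are chosen, provided each is chosen before its outcome is drawn.

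**Lemma 3.1** (Self-generated weights). *Algorithm 1 makes at most $K$ cuts, $\mathcal E$ never grows, and*

$$\sum_{n\ \mathrm{accepted}}z_n^\top\omega_n\le4K\beta .$$

*Under Assumption 1, with probability at least $1-3\delta/8$, we have $\omega^*\in\mathcal E$ at all times.*

In general the observed next state need not be in the support. Let $v_n$ be the last block of $\omega_n$, and let $c_n=c(v_n)$ for the support used at step $n$. The *extrapolation error* of that step is

$$X_n=\operatorname{clip}\big(\psi(s_n')^\top v_n-c_n-\hat V(s_n')\big).$$

**Theorem 3.2** (MMB & Regret). *Under Assumption 1 and any valid support rule, with probability at least $1-\delta/2$, we have $\hat V\ge V^*$ in every episode and*

$$\mathrm{Reg}\le5K\beta+(\rho+1)\sum_{n=1}^NX_n .$$

Under List, every $X_n$ is zero. This gives our first main result.

**Theorem 3.3** (MMB & Listed States). *Under Assumption 1, MMB with List runs in time $\mathrm{poly}(|\mathcal S|,A,d,T,\log R)$. With probability at least $1-\delta$,*

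$$\mathrm{Reg}=O\Big(d\log(2HTR)\sqrt{T\log(2/\delta)}\Big).$$

**Remark 3.4.** The case $H=1$ contains linear bandits, where regret $\Omega(d\sqrt T)$ is unavoidable for large action sets (Dani et al., 2008). The running time in Theorem 3.3 therefore costs at most logarithmic factors in worst-case regret.

### 3.2 Interpretation and Verifiability

MMB never searches for one parameter that is consistent at all states. Each state-action pair has its own $\hat\omega(s,a)$, and layers communicate only through scalar labels. The maximum over actions, which makes (1) nonconvex, is taken after the convex programs have been solved. As a result $\omega_n$ changes erratically from step to step, and Lemma 3.1 shows that this is harmless.

The selected models need not resemble $P^*$. By (2), only their error on $V^*$ matters, and that error is charged in the backup.

Every term in Theorem 3.2 is observable. Given Assumption 1, the learner can try any valid support rule and certify its own regret afterwards.

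### 3.3 Comparison to Global Optimism

A $\sqrt T$ rate was already known for this model without computational guarantees. Liu, Wei and Zimmert (2025) obtain it by solving a saddle-point problem over distributions on policies and models. Our contribution is the running time, and listing the states does not make (1) tractable.

**Proposition 3.5.** *Given an explicit table of features, it is NP-hard to decide whether the value of (1) over a ball centered at the origin is positive. This holds even with $H=1$, three actions and no data.*

In the other direction, the hard MDPs of Kane et al. (2022) have two actions, $H=O(d)$ and $2^{O(H)}$ states. Their Theorem 1.1 says that a $1/4$-optimal policy cannot be found in randomized $\mathrm{poly}(d)$ time unless NP = RP. Under that hypothesis, the dependence on $|\mathcal S|$ in Theorem 3.3 cannot be made polylogarithmic.

### 3.4 Misspecification of the Features

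**Proposition 3.6** (Misspecification). *Suppose Assumption 1 holds only in the form $|Q^*-\phi^\top\theta^*|\le\epsilon$ and $|V^*-\psi^\top v^*|\le\epsilon$, for a known $\epsilon\le1/2$. Use this $\epsilon$ in (4). Then $\hat V\ge V^*-2H\epsilon$ replaces $\hat V\ge V^*$ in Theorem 3.2, and each regret bound in this paper increases by $O(K\epsilon HT)=\tilde O(d\epsilon HT)$.*

## 4 Large State Spaces

### 4.1 Natural Derivation

**Decision Problem.** Now the state space is too large to list, and the learner sees only the states it visits. By Theorem 3.2, we need a small support with a small total extrapolation error. Some condition on the dynamics is necessary, by the lower bound above. We use a standard one (Xie and Jiang, 2021; Amortila et al., 2024; Mhammedi et al., 2024).

**Assumption 2** (Pushforward Coverability). For each $h\in\{2,\dots,H\}$ there is a distribution $\mu_h$ on $\mathcal S_h$ such that $P^*(s'\mid s,a)\le C\mu_h(s')$ for all $s\in\mathcal S_{h-1}$, $a$ and $s'$.

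The learner knows neither $C$ nor $\mu_h$.

**Derivation.** The rule **Replay** lets $\mathcal B_h$ consist of $(\bot,0)$ and the layer-$h$ states of all earlier episodes. Each state keeps the label it had when it was visited. No planning pass is needed, since the learner solves only the $A$ backups at its current state.

By the definition of $c_n$, the affine function $\psi^\top v_n-c_n$ lies below every past label. We need it to lie below $\hat V$ at a fresh state. The function $\hat V$ changes over time and belongs to no simple class. However, up to solver accuracy it only decreases, because $\mathcal E$ shrinks and the supports grow. This turns out to be enough. Define

$$\mathcal G=\{s\mapsto\psi(s)^\top v-c:\ \|v\|\le2R,\ 0\le c\le2R+1\},$$

$$\Gamma(m,\delta')=2(d+1)\log(9Rm)+2\log(1/\delta')+3 .$$

**Lemma 4.1** (Decreasing labels). *Let $(\mathcal F_t)$ be a filtration. Let $s_t$ be $\mathcal F_{t+1}$-measurable, with conditional law $p_t\le C\mu$ given $\mathcal F_t$. Let $U_t:\mathcal S\to[0,1]$ be $\mathcal F_t$-measurable, with $U_1\ge U_2\ge\cdots$. With probability at least $1-\delta'$, every sequence $f_1,\dots,f_T\in\mathcal G$ with $f_t(s_i)\le U_i(s_i)$ for all $i<t$ satisfies*

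$$\sum_{t=1}^TE_{s\sim p_t}\operatorname{clip}\big(f_t(s)-U_t(s)\big)\le5\sqrt{CT\,\Gamma(T,\delta')} .$$

This gives our second main result.

**Theorem 4.2** (MMB & Coverable States). *MMB with Replay runs in time $\mathrm{poly}(A,d,H,T,\log R)$. Under Assumptions 1 and 2, with probability at least $1-\delta$,*

$$\mathrm{Reg}=\tilde O\big(dH\sqrt{CT}\big).$$

### 4.2 Interpretation and Verifiability

For a fixed initial state, the uniform mixture of $\pi_1,\dots,\pi_T$ is $\alpha$-optimal after $\tilde O(Cd^2H^2/\alpha^2)$ episodes. The numbers of states and actions do not enter this bound.

Assumption 2 is used only to bound the observable sum $\sum_nX_n$. If it fails, the values $\hat V$ remain valid upper bounds. Since $C\le|\mathcal S|$ always holds, the lower bound in Section 3.3 also rules out learning in time polylogarithmic in $C$.

### 4.3 Comparison to Methods with Resets

The closest guarantee is for the RVFS algorithm of Mhammedi et al. (2024), which also assumes pushforward coverability. RVFS resets the environment to visited states. It also needs either an action gap together with realizability of $V^*$, or realizability of $V^\pi$ for every policy. In exchange, it handles general function classes and needs no features for $Q^*$. In MMB, identity (2) does the work of the simulator, since it bounds a backup without drawing a second successor from the same pair.

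## 5 Scenarios & Considerations

We now give three situations in which a good support is easy to obtain. Assumption 1 holds throughout, and each regret bound holds with probability at least $1-\delta$.

### 5.1 Low-Rank and Block MDPs

**Proposition 5.1.** *Suppose the next-state distributions in each layer span a space of dimension at most $k$. Then MMB with Replay has regret $\tilde O(dH\sqrt{kT})$ in polynomial time.*

The factorization may be unrelated to $\phi$ and $\psi$. The learner needs no class of representations or decoders, and it does not recover one.

### 5.2 Unlabelled States

Suppose the learner knows $C$ and can sample from each $\mu_h$, although it cannot start the environment there. In each episode, the rule **Sample** draws $m=\lceil CN\rceil$ fresh states from $\mu_h$ and labels them with $\hat V$, for $h=H,\dots,2$.

**Proposition 5.2.** *Under Assumption 2, MMB with Sample has regret $\tilde O(d\sqrt T)$ and runs in time $\mathrm{poly}(C,A,d,H,T,\log R)$.*

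Up to logarithms, coverability then affects only the computation.

### 5.3 Adversarial Contexts

**Proposition 5.3.** *Suppose that before each episode the learner receives a list of at most $m$ states that contains all states reachable in that episode. Then MMB with List applied to these lists has the regret of Theorem 3.3 and runs in time $\mathrm{poly}(m,A,d,T,\log R)$.*

An example is a small MDP whose rewards and transitions depend, in an unknown way, on a context chosen by an adversary. The whole state space may be infinite, and Assumption 2 may fail for every $C$.

## 6 Other Related Work

**Efficient Linear RL.** Polynomial-time online algorithms are known for linear MDPs (Jin et al., 2020) and for state aggregation (Dong et al., 2019). They are also known under linear Bellman completeness (Golowich and Moitra, 2024; Mhammedi et al., 2026; arXiv:2612.08768), and under linearity of every $Q^\pi$ with deterministic dynamics (Ke et al., 2026). None of these conditions follows from Assumptions 1 and 2. Pointwise optimism over a convex parameter set goes back to Wen and Van Roy (2013), who require deterministic rewards and transitions. Liu et al. (2023) strengthen the lower bound of Kane et al. to an exponential one.

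**Models on a Few States.** Zanette et al. (2019) use anchor points to limit extrapolation. Shariff and Szepesvári (2020) plan with a simulator and given core states whose features contain all other features in their convex hull. Golowich et al. (2024) build a finite emulator of a sparse linear MDP by convex programming. The rule Sample is a form of constraint sampling (de Farias and Van Roy, 2004). When the labels do not change, Lemma 4.1 is close to the analysis of empirical risk minimization on smoothed data by Block et al. (2024).

**Weights and Instruments.** The entries of $M\omega$ are weighted Bellman errors. Such tests appear in LSTD (Bradtke and Barto, 1996) and in minimax off-policy evaluation (Uehara et al., 2020). Della Vecchia and Basu (2023) build online confidence ellipsoids from given instruments. Kosoy and Pathak (2026) study the tractability of robust bandits, a one-step problem in which a noisily observed conditional mean obeys unknown linear constraints. Unlike the weights in MML, ours are not occupancy ratios. They are the maximizers of the backups, and Lemma 3.1 needs no assumption on their strength as instruments.

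## 7 Discussion and Future Work

We have shown that linear $Q^*$ and $V^*$ can be learned at the optimal worst-case rate, up to logarithms, in time polynomial in the cost of tabular planning. Under pushforward coverability, the learner's own past states replace the list, and the running time no longer depends on the size of the state space.

Several questions remain. We do not know whether Assumption 2 can be weakened to coverability of the occupancy measures, or whether the factor $H\sqrt C$ in Theorem 4.2 is necessary for efficient algorithms. MMB enumerates the actions, so structured large action sets need a further idea. Finally, our results are theoretical, and we have not tested the algorithm empirically.

---

# Appendix

## A Concentration

We use a standard form of Freedman's inequality (see Beygelzimer et al., 2011). Let $Y_i\le1$ be martingale differences, and fix $\lambda\in(0,1]$ and $x>0$. With probability at least $1-e^{-x}$, for all $n$,

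$$\sum_{i\le n}Y_i\le\lambda\sum_{i\le n}E_iY_i^2+x/\lambda . \tag{5}$$

Indeed, $e^y\le1+y+y^2$ for $y\le1$. Hence $\exp(\lambda\sum Y_i-\lambda^2\sum E_iY_i^2)$ is a supermartingale, and Ville's inequality applies.

An adapted variable $Y_i\in[0,1]$ has conditional variance at most $E_iY_i$. Apply (5) to $Y_i-E_iY_i$ with $\lambda=1$, and to its negative with $\lambda=1/2$. Each of the following then holds for all $n$ with probability at least $1-e^{-x}$:

$$\sum_{i\le n}Y_i\le2\sum_{i\le n}E_iY_i+x, \tag{6}$$

$$\sum_{i\le n}E_iY_i\le2\sum_{i\le n}Y_i+2x. \tag{7}$$

## B Listed State Spaces

We allow any misspecification $\epsilon\in[0,1/2]$ in this section, so that the proofs also give Proposition 3.6.

### B.1 Self-Generated Weights

*Proof of Lemma 3.1.* Consider a call $\mathrm{Cut}(y)$ that changes $L$ to $L'$. Since $\|I-\frac12ee^\top\|\le1$, neither $\mathcal E$ nor $\|ML\|$ grows. We also have $L'^{-1}=(I+ee^\top)L^{-1}$. Hence $|\det L^{-1}|$ doubles, and for every $x\in\mathbb R^D$,

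$$\|L'^{-1}x\|^2=\|L^{-1}x\|^2+\frac{3(y^\top x)^2}{\|L^\top y\|^2}. \tag{8}$$

The update $M\leftarrow M-uy^\top$ in (c) is the projection $M\leftarrow(I-uu^\top)M$. It does not increase $\|ML\|$, and it lowers $\|M\|_F^2$ by exactly $\|y\|^2$.

**Number of cuts.** We have $\|z_n\|^2\le3$ and $\|L^{-1}\omega_n\|\le1$. So the $j$th accepted step raises $\|M\|_F^2$ by at most $3(2j-1)$, and the cuts in (c) satisfy $\sum\|y\|^2\le3N^2$. The cuts in (a) satisfy $\sum\|y\|^2\le3N$.

Every cut has $\|L^\top y\|\ge1$. Summing (8) over an orthonormal basis therefore gives $\|L^{-1}\|_F^2\le D(2R)^{-2}+18N^2$ at all times. After $k$ cuts, the AM–GM inequality yields

$$4^k(2R)^{-2D}=(\det L^{-1})^2\le\big(\|L^{-1}\|_F^2/D\big)^D .$$

Thus $4^k\le(1+72N^2R^2)^D\le(9NR)^{2D}$, where we used $R\ge1$. This proves $k\le K$. In particular, loop (c) terminates.

**The sum.** Accepting step $n$ raises $\operatorname{tr}(ML)$ by $z_n^\top\omega_n$. Before each acceptance, $\|ML\|\le\beta$. Hence $\|ML\|\le\beta+\rho\le2\beta$ at all times.

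A projection changes the trace by $|u^\top MLu|\le2\beta$. A cut changes it by $\frac12|e^\top MLe|\le\beta$. The trace starts at zero and ends at most $D\beta$. Therefore

$$\sum_{n\text{ accepted}}z_n^\top\omega_n\le D\beta+3K\beta\le4K\beta .$$

**Size of the noise.** Let $\xi_n=Q^*(s_n,a_n)-r_n-V^*(s_n')$ and $\sigma_n^2=E_n\xi_n^2$. Then $E_n\xi_n=0$ and $|\xi_n|\le1$.

Let $W_n$ be $1$ minus the reward collected earlier in the episode, minus $V^*(s_n)$. Let $W_n'=W_n+V^*(s_n)-r_n-V^*(s'_n)$ be the same quantity after the step. Both lie in $[0,1]$, because the total reward is at most $1$. Moreover, $E_nW_n'\ge W_n$ and $W'_n-E_nW'_n=\xi_n$. Hence

$$\sigma_n^2\le E_nW_n'^2-W_n^2=Y_n+\big(W_n'^2-W_n^2\big),\qquad Y_n:=E_nW_n'^2-W_n'^2 .$$

The bracketed terms telescope to at most $1$ per episode. Squaring is $2$-Lipschitz on $[0,1]$, so $E_nY_n^2\le4\sigma_n^2$. By (5) with $\lambda=1/8$, we get $\sum\sigma_n^2\le T+\frac12\sum\sigma_n^2+8\ell$. Combining this with (6), with probability at least $1-2e^{-\ell}$,

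$$\sum_n\sigma_n^2\le\Sigma:=2T+16\ell,\qquad\sum_n\xi_n^2\le2\Sigma+\ell\le3\Sigma. \tag{9}$$

**Retaining $\omega^*$.** The treatment of step $n$ in line 3 depends only on steps up to $n$. We may therefore regard it as taking place right after that step. Let $w_n=L^{-1}\omega_n$ if no cut has yet been made in the episode, and let $w_n=0$ otherwise. Then $w_n$ is determined before the outcome of step $n$.

Let $\tilde\xi_n=0$ if step $n$ is rejected, and let $\tilde\xi_n=z_n^\top\omega^*$ otherwise. Before any projections, step $n$ adds $w_n\tilde\xi_n$ to $M\omega^*$. At most $K$ steps are rejected, so

$$\sum_n|\tilde\xi_n-\xi_n|\le Z:=K+2\epsilon N .$$

Define, after step $n$,

$$\Phi_n=\|M\omega^*\|^2+\sum_{\text{cuts in (c) so far}}(y^\top\omega^*)^2 .$$

By Pythagoras' theorem, each iteration of (c) leaves $\Phi$ unchanged. Writing $M_{n-1}$ for the matrix before step $n$, we obtain

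$$\Phi_n-\Phi_{n-1}\le2\tilde\xi_n\,w_n^\top M_{n-1}\omega^*+\tilde\xi_n^2 .$$

Let $b=\beta/3=6\sqrt{\Sigma\ell}+3Z$, and let $\alpha_n=w_n^\top M_{n-1}\omega^*\,\mathbf 1\{\Phi_{n-1}\le b^2\}$. Then $\alpha_n$ is predictable and $|\alpha_n|\le b$. Apply (5) to $\alpha_n\xi_n/b$ with $\lambda=\sqrt{\ell/\Sigma}$. On (9), and outside a further event of probability $e^{-\ell}$, we get $\sum_{i\le n}\alpha_i\xi_i\le2b\sqrt{\Sigma\ell}$ for all $n$.

Suppose $n$ is the first step with $\Phi_n>b^2$. Since $\sqrt{3\Sigma}+Z\le2\sqrt{\Sigma\ell}+Z\le b$,

$$\Phi_n\le4b\sqrt{\Sigma\ell}+2bZ+\big(\sqrt{3\Sigma}+Z\big)^2\le b\big(6\sqrt{\Sigma\ell}+3Z\big)=b^2 .$$

This is a contradiction, so $\Phi_n\le b^2$ for all $n$.

Finally, apply (8) with $x=\omega^*$. Cuts in (c) have $\|L^\top y\|>\beta$. Cuts in (a) have $\|L^\top y\|>\rho$ and $|y^\top\omega^*|\le1+2\epsilon\le2$. Hence, at all times,

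$$\|L^{-1}\omega^*\|^2\le\frac14+\frac{3b^2}{\beta^2}+\frac{12K}{\rho^2}=\frac{11}{12}.$$

The total failure probability is $3e^{-\ell}=3\delta/8$. ∎

### B.2 Main Result

*Proof of Theorem 3.2 and Proposition 3.6.* Work on the event of Lemma 3.1.

**Optimism.** We claim that $\hat V\ge V^*-2(H-h+1)\epsilon$ on $\mathcal S_h$ in every episode. We use downward induction on $h$, starting from $\hat V(\bot)=0$.

If the claim holds for layer $h+1$, validity of the support rule gives $c(v^*)\le\epsilon+2(H-h)\epsilon$ for the support $\mathcal B_{h+1}$. For $s\in\mathcal S_h$, it follows that

$$\bar Q(s,a)\ge F(\omega^*)=\phi(s,a)^\top\theta^*-c(v^*)\ge Q^*(s,a)-2(H-h+1)\epsilon .$$

Since $\hat Q\ge\min\{1,\bar Q\}$ and $Q^*\le1$, the claim holds for layer $h$.

**One step.** Let $\Delta_n=\hat V(s_n)-r_n-\hat V(s_n')$, so that $\Delta_n\le1$. Let $x_n=\psi(s_n')^\top v_n-c_n-\hat V(s_n')$. The action is greedy, and $\min\{0,1-\kappa\}\le(1-\kappa)r_n$ for every $\kappa$. Thus (3) gives

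$$\Delta_n\le z_n^\top\omega_n+x_n+\eta .$$

If $x_n\le1$, then $x_n\le X_n$. If $x_n>1$ and the step is accepted, then $X_n=1$ and $|z_n^\top\omega_n|\le\rho$, so $\Delta_n\le1\le z_n^\top\omega_n+\rho+1$. Every accepted step therefore satisfies

$$\Delta_n\le z_n^\top\omega_n+(\rho+1)X_n+\eta .$$

**Summation.** Let $G_t$ be the total reward in episode $t$. In an episode without a cut, all steps are accepted, and their $\Delta_n$ sum to $\hat V(s_1^t)-G_t$. In an episode with a cut, the accepted steps form a possibly empty prefix, and their $\Delta_n$ sum to at least $\hat V(s_1^t)-G_t-1$. At most $K$ episodes contain a cut. By Lemma 3.1,

$$\sum_t\big(\hat V(s_1^t)-G_t\big)\le4K\beta+(\rho+1)\sum_nX_n+1+K .$$

By the Azuma–Hoeffding inequality, $\sum_t(G_t-V^{\pi_t}(s_1^t))\le\sqrt{T\ell}$ with probability at least $1-\delta/8$. Optimism loses at most $2\epsilon N$ in total. Since $1+K+2\epsilon N+\sqrt{T\ell}\le\beta$, the stated bound follows.

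The parameter $\epsilon$ enters this bound only through $\beta$, where it contributes $90K\epsilon N$. None of our bounds on $\sum_nX_n$ uses realizability, which proves Proposition 3.6. ∎

*Proof of Theorem 3.3.* Under List, $(s_n',\hat V(s_n'))$ belongs to the support. So $x_n\le0$ and $X_n=0$. Theorem 3.2 gives $\mathrm{Reg}=O(K\sqrt{T\ell}+K\ell+K^2)$. Together with $\mathrm{Reg}\le T$, this is $O(K\sqrt{T\ell})$.

For the running time, note that $\|L\|\le2R$. So $w\mapsto F(Lw)$ is an $O(R)$-Lipschitz minimum of $2|\mathcal B|$ affine functions on the unit ball. The ellipsoid method finds an $\eta$-maximizer with $O(D^2\log(2R/\eta))$ subgradient evaluations (Bubeck, 2015, Section 2.2). List solves at most $|\mathcal S|A$ such problems per episode.

The test in (c) asks for a direction in which the matrix $\beta^2I-MLL^\top M^\top$ is negative. Symmetric Gaussian elimination finds one, or shows that none exists, in $O(D^3)$ operations. The test is run at most $N+K$ times. ∎

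### B.3 Global Optimism

*Proof of Proposition 3.5.* Take a 3-CNF formula in variables $x_1,\dots,x_m$, and add the clauses $x_i\vee\neg x_i$. Let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+1}$.

Create an initial state whose actions all have feature $e_0/2$. Create one state for each clause, whose three actions are its literals, repeated if necessary. The literal $x_i$ has feature $e_i/2$, and $\neg x_i$ has feature $(e_0-e_i)/2$. Let $\psi=e_0/2$ at all these states. With zero rewards, Assumption 1 holds.

Suppose a feasible point of (1) has $v_0>0$. The initial state forces $\theta_0=v_0$. The clause $x_i\vee\neg x_i$ forces $\max\{\theta_i,\theta_0-\theta_i\}=\theta_0$, so $\theta_i/\theta_0\in\{0,1\}$. The remaining constraints say that this assignment satisfies every clause. Conversely, a satisfying assignment gives a feasible point for every small enough $v_0>0$. ∎

## C Large State Spaces

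### C.1 Decreasing Labels

**Lemma C.1** (Consistency). *Let $s_i,p_i,U_i$ for $i\le m$ be as in Lemma 4.1, without requiring $p_i\le C\mu$ or monotonicity. With probability at least $1-\delta'$, the following holds for all $t\le m+1$. Every $f\in\mathcal G$ with $f(s_i)\le U_i(s_i)$ for all $i<t$ satisfies*

$$\sum_{i<t}E_{p_i}\operatorname{clip}(f-U_i)\le\Gamma(m,\delta').$$

*Proof.* Cover $v$ and $c$ to accuracy $1/(2m)$ each. This gives a $1/m$-net of $\mathcal G$ in the supremum norm, of size at most $(9Rm)^{d+1}$. For each $f'$ in the net, apply (7) to $Y_i=\operatorname{clip}(f'(s_i)-U_i(s_i))$ with $x=(d+1)\log(9Rm)+\log(1/\delta')$, and take a union bound.

If $f$ satisfies the constraints and $f'$ is its nearest net point, then $\sum_{i<t}Y_i\le1$. Hence $\sum_{i<t}E_iY_i\le2+2x$. Replacing $f'$ by $f$ adds at most $1$. ∎

*Proof of Lemma 4.1.* Work on the event of Lemma C.1 with $m=T$, and write $\Gamma=\Gamma(T,\delta')$. If $T\Gamma<6C$, the sum is at most $T\le\sqrt{6CT}$ and we are done. Otherwise, let $k=\sqrt{T\Gamma/(6C)}\ge1$.

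Fix a state $s$ with $\mu(s)>0$, and put

$$q_t=\frac{p_t(s)}{C\mu(s)}\in[0,1],\qquad g_{t,i}=\operatorname{clip}\big(f_t(s)-U_i(s)\big).$$

Split $1,\dots,T$ into consecutive blocks, closing a block as soon as its mass $\sum q_t$ reaches $k$. Every block has mass at most $2k$. Every block but the last has mass at least $k$.

For $j\ge2$, let $J_j$ be the drop in $U_t(s)$ from the first round of block $j-1$ to the last round of block $j$. These time intervals are disjoint for even $j$, and also for odd $j$. Hence $\sum_jJ_j\le2$.

For $t$ in block $j\ge2$ and $i$ in block $j-1$, we have $g_{t,t}\le g_{t,i}+J_j$. Averaging over such $i$ with weights proportional to $q_i$ gives

$$g_{t,t}\le J_j+\frac1k\sum_{i<t}q_ig_{t,i}.$$

Multiply by $q_t\le1$ and sum over $t$. The first block contributes at most $2k$, and the drops contribute at most $4k$. Thus

$$\sum_tq_tg_{t,t}\le6k+\frac1k\sum_t\sum_{i<t}q_ig_{t,i}.$$

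Now multiply by $C\mu(s)$, sum over $s$, and apply Lemma C.1 to each $f_t$:

$$\sum_tE_{p_t}\operatorname{clip}(f_t-U_t)\le6Ck+\frac{T\Gamma}k=2\sqrt{6CT\Gamma}\le5\sqrt{CT\Gamma}.\qquad∎$$

### C.2 Main Result

*Proof of Theorem 4.2.* Replay solves $NA$ backups, each with a support of size at most $T$. The running time follows as in Theorem 3.3.

Steps that lead to $\bot$ have $X_n=0$. Fix $h\in\{2,\dots,H\}$, and index by $t$ the step of episode $t$ that enters layer $h$. Let $s_t\in\mathcal S_h$ be the state entered, and let $\mathcal F_t$ be the history before it is drawn. Its conditional law $p_t$ satisfies $p_t\le C\mu_h$.

For $s\in\mathcal S_h$, let $U_t(s)=\max_a\min\{1,\bar Q(s,a)\}$, with $\bar Q$ taken in episode $t$. This function is determined at the start of the episode. It is nonincreasing in $t$, because $\mathcal E$ shrinks and $c(\cdot)$ increases as $\mathcal B_{h+1}$ grows. The computed values $\hat V_t$ of episode $t$ satisfy $U_t\le\hat V_t\le U_t+\eta$.

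Let $f_t=\psi^\top v_t-c_t-\eta$. Since $\|v_t\|\le2R$ and $0\le c_t\le2R$, we have $f_t\in\mathcal G$. For $i<t$, the pair $(s_i,\hat V_i(s_i))$ belongs to $\mathcal B_h$ in episode $t$, so

$$f_t(s_i)\le\hat V_i(s_i)-\eta\le U_i(s_i).$$

Moreover, $X_t\le\operatorname{clip}(f_t(s_t)-U_t(s_t))+\eta$.

Apply Lemma 4.1 to each layer with $\delta'=\delta/(4H)$, and then apply (6) with $x=\ell$. With probability at least $1-\delta/2$,

$$\sum_nX_n\le10H\sqrt{CT\,\Gamma\big(T,\tfrac\delta{4H}\big)}+2+\ell .$$

Substitute this into Theorem 3.2. Since $\rho=\tilde O(\sqrt d)$, $\Gamma=\tilde O(d)$ and $\mathrm{Reg}\le T$, the result follows. ∎

## D Scenarios & Considerations

*Proof of Proposition 5.1.* We use the barycentric spanner argument of Awerbuch and Kleinberg (2008). The next-state distributions of a layer form a bounded set that spans a space of dimension $k'\le k$. Choose $k'$ of them, $p_1,\dots,p_{k'}$, whose absolute determinant in a fixed basis is at least half the supremum over all such choices.

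By Cramer's rule, every next-state distribution is a linear combination of these with coefficients in $[-2,2]$. It is therefore at most $2\sum_ip_i$ pointwise. So Assumption 2 holds with $C=2k$, and Theorem 4.2 applies. ∎

*Proof of Proposition 5.2.* Fix an episode and a layer $h$, and condition on everything before $\mathcal B_h$ is drawn. The function $\hat V$ on $\mathcal S_h$ is then fixed, since it depends only on $\mathcal E$ and $\mathcal B_{h+1}$.

Apply Lemma C.1 to the $m$ draws, with $p_i=\mu_h$, $U_i=\hat V$ and $\delta'=\delta/(4N)$. Write $\Gamma=\Gamma(m,\delta')$. For every $v$ with $\|v\|\le2R$, the function $\psi^\top v-c(v)$ belongs to $\mathcal G$ and satisfies all $m$ constraints. Hence

$$E_{\mu_h}\operatorname{clip}\big(\psi^\top v-c(v)-\hat V\big)\le\Gamma/m .$$

By a union bound and Assumption 2, with probability at least $1-\delta/4$ we have $E_nX_n\le C\Gamma/m\le\Gamma/N$ for all $n$. Then (6) gives $\sum_nX_n\le2\Gamma+\ell$, outside a further event of probability $\delta/8$.

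Theorem 3.2 now gives $\mathrm{Reg}=\tilde O(d\sqrt T+d^2)$, which is $\tilde O(d\sqrt T)$ because $\mathrm{Reg}\le T$. The rule solves $O(NmA)$ backups, each with a support of size at most $m+1$. ∎

*Proof of Proposition 5.3.* Every state visited in an episode is on that episode's list and carries its current label. Hence $X_n=0$ for all $n$, and the proof of Theorem 3.3 applies with $m$ in place of $|\mathcal S|$. ∎
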